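# When slow drift makes the Nash equilibrium unique in scalar discrete-time linear quadratic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar discrete-time linear quadratic (LQ) game with two agents has one linear feedback Nash equilibrium when the state coefficient is small, and up to three when it is large. We ask which of them survive if the coefficient drifts slowly. We let it follow an observed random walk on a compact interval of positive values, with steps that have a symmetric density, and we let the agents schedule their gains on its current value. For two agents with different normalized state weights, we obtain an exact criterion. If the constant-coefficient game has a unique equilibrium at even one point of the interval, then the drifting game has a unique equilibrium for every sufficiently small step size. Otherwise, it has at least two for every step size. As the step size vanishes, the unique equilibrium converges to the constant-coefficient equilibrium with the fastest closed loop and the highest normalized total cost. Uniqueness extends to $N$ agents when one weight exceeds the sum of the others and the interval reaches below an explicit bound.

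## I. INTRODUCTION

When several self-interested agents control one system, their behavior is usually predicted by a Nash equilibrium. The prediction is ambiguous if there are several equilibria, since these can divide the control effort in very different ways. It is then useful to know which equilibria depend on an idealization in the model.

One such idealization is that the plant never changes. For a single agent it is harmless: if the plant varies slowly, the optimal gain is close to the one computed with the parameters frozen at their current values. In an LQ game, the frozen problem can have several solutions, and it is not clear that each of them approximates an equilibrium of the slowly varying game.

For scalar differential games with two agents, the feedback equilibria were counted in [2], and their relation to finite-horizon equilibria was studied in [3]. In discrete time, Nortmann et al. [4] give conditions on the number of equilibria of scalar two-agent games. Salizzoni, Ouhamma and Kamgarpour [1] reduce these games to a quintic polynomial. They prove that there are between one and three equilibria, and that a negative discriminant implies uniqueness. In their experiments, the count rises from one to three as the state coefficient $a$ grows. With $N$ agents, the count can reach $2^N-1$ [5], [6]. Recent work studies which equilibria are reached by finite-horizon recursions [7], [8] or by policy gradient [9]. There the plant is constant, and the outcome can depend on the terminal cost or the initialization.

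In this paper, we let $a$ wander slowly along the axis on which [1] plots the number of equilibria. One might expect multiplicity to persist wherever $a$ is large, because the state dies out long before $a$ moves appreciably. We show that, for two agents with different weights, uniqueness instead spreads from the small values of $a$ to the whole range.

Selecting equilibria by small noise is a well-known idea in economics. Global games use private signals [10], [11]. The closest model to ours is that of Burdzy, Frankel and Pauzner [12], where a public random walk moves the payoffs of a binary coordination game with frictions. In [11], [12], the parameter shifts incentives monotonically between two regions where opposite actions are dominant. Our game has a uniqueness region on one side only, and $a$ enters both agents' problems in the same way, so those theorems do not apply. Selection by common noise on the state has been proved for an LQ mean-field game [13]. We know of no earlier result in which drift of the plant removes the multiplicity found in [1], [4], [5].

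**Contribution:** We consider gain-scheduled linear feedback when $a$ follows a symmetric random walk, with a step density, on a compact interval of positive values.

- For two agents with different normalized weights, we prove that slow drift yields a unique equilibrium if and only if the frozen game has a unique equilibrium somewhere in the interval.
- We identify the surviving equilibrium. Among the frozen two-agent equilibria, it has the fastest closed loop and the highest normalized total cost.
- We extend the uniqueness result to $N$ agents when one weight exceeds the sum of the others and the interval reaches low enough.
- We show that uniqueness can fail for two agents with equal weights, however low the interval reaches.

## II. PROBLEM STATEMENT

**Notations.** We write $[N]=\{1,\dots,N\}$ and $\mathbb R_+=[0,\infty)$. The maximum norm of a vector is $|\cdot|$, and the supremum norm of a function is $\|\cdot\|_\infty$. For a vector $p$, we set
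$$S(p)=\sum_i p_i,\qquad D(p)=p_1-\sum_{j\ge2}p_j .$$

**Setting.** Fix $I=[a_-,a_+]$ with $0<a_-<a_+$, and let $\Pi$ be the projection of $\mathbb R$ onto $I$. There are $N\ge2$ agents, and the dynamics are
$$x_{t+1}=a_tx_t+\sum_{i=1}^N b_iu_{i,t},\qquad a_{t+1}=\Pi(a_t+\varepsilon\xi_t), \tag{1}$$
where $b_i\neq0$ and $\varepsilon\ge0$ is the step size. Agent $i$ minimizes
$$J_i=\mathbb E\sum_{t=0}^\infty\left(q_ix_t^2+r_iu_{i,t}^2\right),\qquad q_i,r_i>0 .$$

**Assumption 1** (symmetric drift). The variables $\xi_t$ are independent copies of a real random variable $\xi$ with an even density.

**Assumption 2** (scheduled linear feedback). The policies are $u_{i,t}=-k_i(a_t)x_t$, where $k_i:I\to\mathbb R$ is bounded and Borel.

The schedules $k_i$ need not be continuous, so they may jump from one frozen equilibrium to another.

**Definition 1.** A profile $k=(k_1,\dots,k_N)$ is a *Nash equilibrium* if no agent can lower her cost, at any initial condition $(x_0,a_0)\in\mathbb R\times I$, by changing her own schedule.

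The *frozen game at $a$* is the game with $a_t\equiv a$ and constant gains. For $N=2$, it is the game of [1].

Replacing $u_i$ by $b_iu_i$ and $J_i$ by $b_i^2J_i/r_i$, we may assume that $b_i=r_i=1$ and that agent $i$ has the *normalized weight*
$$\sigma_i=b_i^2q_i/r_i$$
on the state. All gains and costs below are normalized in this way. We label the agents so that $\sigma_1$ is the largest weight, and we put
$$\tau=\sum_{j\ge2}\sigma_j,\qquad \delta=\sigma_1-\tau .$$
Agent 1 is *dominant* if $\delta>0$. For two agents, this only means that the weights differ. An equilibrium is *led by agent 1* if $k_1\ge\sum_{j\ge2}k_j$ everywhere.

## III. COMPUTING THE NASH EQUILIBRIA UNDER DRIFT

We first express the equilibria as fixed points. We then show that a dominant agent leads exactly one of them. Finally, we introduce a two-agent game that will bound all the others.

### A. A fixed-point equation for the Nash equilibria

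For a bounded Borel function $f$ on $I$, define
$$\bar f(a)=\mathbb E\,f\big(\Pi(a+\varepsilon\xi)\big). \tag{2}$$
If $\varepsilon>0$, then $\bar f$ is continuous, being the convolution of a bounded function with an integrable one. Let $\mathcal P$ be the set of bounded Borel functions $I\to\mathbb R_+^N$. For $p\in\mathbb R_+^N$ and $P\in\mathcal P$, define
$$R_a(p)_i=\sigma_i+\frac{a^2p_i(1+p_i)}{(1+S(p))^2},\qquad (T_\varepsilon P)(a)=R_a(\bar P(a)). \tag{3}$$
The map $T_\varepsilon$ is one step of the backward coupled Riccati recursion. The next lemma is a standard dynamic programming argument (cf. [18], [19]), which we include for completeness.

**Lemma 1.** *For every $\varepsilon\ge0$, the formula*
$$k_i(a)=\frac{a\,\bar P_i(a)}{1+S(\bar P(a))} \tag{4}$$
*is a bijection from the fixed points $P\in\mathcal P$ of $T_\varepsilon$ to the Nash equilibria, and $J_i=P_i(a_0)x_0^2$. In the same way, the equilibria of the frozen game at $a$ correspond to the fixed points of $R_a$ in $\mathbb R_+^N$.*

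*Proof.* Fix $i$ and the schedules of the other agents, and put $\alpha=a-\sum_{j\ne i}k_j$. For a schedule $\kappa$ and a bounded Borel $f\ge0$, let
$$
\begin{aligned}
L_\kappa f&=\sigma_i+\kappa^2+(\alpha-\kappa)^2\bar f\\
&=\sigma_i+\frac{\alpha^2\bar f}{1+\bar f}+(1+\bar f)\Big(\kappa-\frac{\alpha\bar f}{1+\bar f}\Big)^2 .
\end{aligned}\tag{5}
$$
This operator is monotone in $f$. The cost of $\kappa$ at $x_0=1$ is $\lim_nL_\kappa^n0$.

Let $k$ be an equilibrium, and let $P_i$ be the cost of agent $i$ at $x_0=1$. The deviation $\kappa=\alpha$ costs $\sigma_i+\alpha^2$, so $P_i$ is bounded. The Markov property gives $P_i=L_{k_i}P_i$. For $\kappa=\alpha\bar P_i/(1+\bar P_i)$, equation (5) gives
$$L_\kappa P_i=P_i-(1+\bar P_i)(k_i-\kappa)^2\le P_i .$$
Hence $L_\kappa^n0\le L_\kappa^nP_i\le L_\kappa P_i$ for $n\ge1$. Since $\kappa$ cannot improve on $k_i$, we have $k_i=\kappa$ everywhere.

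With $c=a-\sum_jk_j$, this reads $k_i=c\bar P_i$. Summing over $i$ gives $c=a/(1+S(\bar P))$, which proves (4). Moreover, $P_i=\sigma_i+c^2\bar P_i(1+\bar P_i)$, so $P=T_\varepsilon P$.

Conversely, let $P=T_\varepsilon P$ and define $k$ by (4). By (5), $P_i=L_{k_i}P_i\le L_\kappa P_i$ for every $\kappa$. The equality shows that $k_i$ costs at most $P_i$. The inequality gives
$$P_i(a_0)\le (L_\kappa^n0)(a_0)+\mathbb E\big[P_i(a_n)x_n^2\big]$$
along the trajectory generated by $\kappa$ from $(1,a_0)$. If $\kappa$ has finite cost at $a_0$, then $\mathbb Ex_n^2\to0$, so this cost is at least $P_i(a_0)$. Thus $k$ is an equilibrium with costs $P$. This also proves injectivity.

For the frozen game, replace $I$ by $\{a\}$. ∎

### B. The equilibrium led by a dominant agent

Let $p\in\mathbb R_+^N$ and $Q=\sum_{j\ge2}p_j$. Then
$$\sum_{j\ge2}p_j(1+p_j)\le Q(1+Q)=p_1(1+p_1)-D(p)\,(1+S(p)). \tag{6}$$
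Consequently,
$$D(R_a(p))\ge\delta+\mu\,D(p),\qquad\text{where }\ \mu=\frac{a^2}{1+S(p)}, \tag{7}$$
with equality if $N=2$. The next proof rests on the fact that the same factor $\mu$ bounds the derivative of $R_a$ in a suitable norm.

**Lemma 2.** *Suppose that $\delta>0$. There are constants $C>0$ and $\theta\in(0,1)$, independent of $\varepsilon$, such that the following hold.*

1. *For every $\varepsilon\ge0$, the map $T_\varepsilon$ has exactly one fixed point $P^\varepsilon\in\mathcal P$ with $D(P^\varepsilon)\ge0$. It satisfies $D(P^\varepsilon)\ge\delta$.*
2. *If $P\in\mathcal P$ and $D(P)\ge0$, then $\|T_\varepsilon^nP-P^\varepsilon\|_\infty\le C\theta^n$ for all $n\ge1$.*
3. *The function $P^0$ is continuous, and $P^\varepsilon\to P^0$ uniformly as $\varepsilon\to0$.*

*Proof.* **Derivative bound.** Consider the norm
$$\|v\|_*=|S(v)|+2\sum_{j\ge2}|v_j|,$$
which satisfies $|v|\le\|v\|_*\le3N|v|$. We claim that
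$$\|R_a'(p)v\|_*\le\mu\|v\|_*\qquad\text{if }p\in\mathbb R_+^N\text{ and }D(p)\ge0. \tag{8}$$
Write $S=S(p)$ and $D=D(p)$. Differentiating (3) gives $R_a'(p)v=\mu w$, where
$$w_i=d_iv_i-\gamma_iS(v),\qquad d_i=\frac{1+2p_i}{1+S},\qquad \gamma_i=\frac{2p_i(1+p_i)}{(1+S)^2}.$$
With $\gamma=\sum_i\gamma_i$, we have
$$S(w)=(d_1-\gamma)S(v)-\sum_{j\ge2}(d_1-d_j)v_j .$$
Since $p_1$ is the largest coordinate, $d_1\ge d_j$ and $\sum_ip_i^2\le p_1S$. The latter gives $(1+S)^2(d_1-\gamma)\ge1+D>0$. Therefore
$$\|w\|_*\le\Big(d_1-\gamma_1+\sum_{j\ge2}\gamma_j\Big)|S(v)|+\sum_{j\ge2}(d_1+d_j)|v_j| .$$
By (6), the first coefficient is at most
$$d_1-\frac{2D}{1+S}=1-\frac{D}{1+S}\le1 .$$
Also $d_1+d_j\le2$. This proves (8).

**Statements 1) and 2).** Put $M=\sigma_1+a_+^2$ and $\theta=1-\delta/M$. Let $\mathcal F$ be the set of Borel functions $P:I\to[0,M]^N$ with $D(P)\ge\delta$. It is nonempty, convex and closed under uniform limits. By (7), $T_\varepsilon$ maps every $P\in\mathcal P$ with $D(P)\ge0$ into $\mathcal F$.

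Take $P,\hat P\in\mathcal F$ and $\lambda\in[0,1]$, and set
$$P_n=T_\varepsilon^n\big((1-\lambda)P+\lambda\hat P\big),\qquad V_n=\partial_\lambda P_n .$$
For fixed $n$ these derivatives are bounded, so differentiation commutes with (2). We show by induction that, pointwise on $I$,
$$\|V_n\|_*\le K\theta^nD(P_n),\qquad K=3NM/\delta .$$
This holds for $n=0$. If it holds for $n$, averaging gives $\|\bar V_n\|_*\le K\theta^nD(\bar P_n)$. Applying (8) and (7) at $p=\bar P_n(a)$, we get
$$\|V_{n+1}\|_*\le K\theta^n\mu D(\bar P_n)\le K\theta^n\big(D(P_{n+1})-\delta\big)\le K\theta^{n+1}D(P_{n+1}),$$
where the last step uses $D(P_{n+1})\le M$.

Integrating in $\lambda$ shows that $T_\varepsilon^n\mathcal F$ has diameter at most $KM\theta^n$. These sets are nested, so all orbits converge uniformly to one limit, which is a fixed point. Both statements follow with $C=KM/\theta$.

**Statement 3).** The function $P^0$ is a uniform limit of the continuous functions $a\mapsto R_a^n(\sigma_1,\dots,\sigma_N)$. It is therefore uniformly continuous, and so $T_\varepsilon P^0\to P^0$ uniformly as $\varepsilon\to0$. The maps $T_\varepsilon$ have a common Lipschitz constant on $\mathcal F$. Hence $T_\varepsilon^nP^0\to P^0$ uniformly for each fixed $n$. By statement 2),
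$$\limsup_{\varepsilon\to0}\|P^\varepsilon-P^0\|_\infty\le C\theta^n$$
for every $n$. ∎

Statement 2), applied with $\varepsilon=0$ to constant functions, shows that $P^0(a)$ is the only nonnegative fixed point of $R_a$ with $D\ge0$.

### C. A simpler game with two agents

Assume that $\delta\ge0$. The *reduced game* is the two-agent game with weights $(\sigma_1,\tau)$. For $N=2$, it is the original game. We denote its maps (3) by
$$F_a(z)=\big(\sigma_1+a^2h(z_1,z_2),\ \tau+a^2h(z_2,z_1)\big),\qquad (\Phi_\varepsilon Z)(a)=F_a(\bar Z(a)),$$
where $h(v,w)=v(1+v)/(1+v+w)^2\in[0,1)$. On $\mathbb R_+^2$,
$$\partial_vh=\frac{1+v+w+2vw}{(1+v+w)^3}>0,\qquad \partial_wh\le0,\qquad \partial_vh-\partial_wh=\frac{1+2v}{(1+v+w)^2}\le1 .$$
Thus, for nonnegative arguments and $\eta\ge0$,
$$v\ge v'-\eta\ \text{ and }\ w\le w'+\eta\quad\Longrightarrow\quad h(v,w)\ge h(v',w')-\eta . \tag{9}$$

Write $z\succeq z'$ if $z_1\ge z_1'$ and $z_2\le z_2'$, and put $e=(1,-1)$. Both $F_a$ and $\Phi_\varepsilon$ preserve this order. For $a\in I$, their values lie in the box
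$$B=[\sigma_1,\sigma_1+a_+^2]\times[\tau,\tau+a_+^2].$$
Its least element is $z^-=(\sigma_1,\tau+a_+^2)$, and its greatest element is $z^+=(\sigma_1+a_+^2,\tau)$.

Viewing $z^\pm$ as constant functions, the sequence $\Phi_\varepsilon^nz^-$ increases and the sequence $\Phi_\varepsilon^nz^+$ decreases. By dominated convergence, their limits $Z^-$ and $Z^+$ are fixed points of $\Phi_\varepsilon$. If $\varepsilon>0$, the iterates and their limits are continuous, so the convergence is uniform by Dini's theorem.

**Lemma 3.** *Suppose that $\delta>0$. There is a finite number*
$$a_*=a_*(\sigma_1,\tau)>\sqrt{\sigma_1}+\sqrt{1+\sigma_1}$$
*with the following properties.*

1. *The frozen reduced game at $a>0$ has a unique equilibrium if and only if $a<a_*$.*
2. *If $a_-\ge a_*$, then $Z_1^-<Z_2^-$ on $I$ for every $\varepsilon\ge0$.*

*Proof.* By Lemma 2, $F_a$ has exactly one fixed point with $z_1\ge z_2$, and there $z_1-z_2\ge\delta$. Let $A$ be the set of $a>0$ for which $F_a$ has another fixed point, or equivalently a fixed point with $z_1\le z_2$. By compactness, $A$ is closed in $(0,\infty)$.

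**Location of $A$.** At such a fixed point, let $c=a/(1+S(z))$. Equality in (7) gives $(1-ac)D(z)=\delta$, so $ac>1$. The equation for $z_1$ gives
$$1-c^2=\sigma_1/z_1+c^2z_1\ge2c\sqrt{\sigma_1}.$$
Hence $a>1/c\ge\sqrt{\sigma_1}+\sqrt{1+\sigma_1}$.

For large $a$, the point $z=(2\sigma_1,a^2/2)$ satisfies $z_1<z_2$ and $F_a(z)\preceq z$. Indeed, $F_a(z)_1\to\sigma_1$ and $F_a(z)_2/a^2\to1$. Its iterates then decrease to a fixed point with $z_1<z_2$. So $A$ is nonempty, and we set $a_*=\min A$.

**An invariant set.** Suppose that $a_-\in A$, and let $z^0$ be a fixed point of $F_{a_-}$ with $z_1^0<z_2^0$. Put $\nu=z^0-(\sigma_1,\tau)$, so that $0<\nu_1<\nu_2$. Let $z(\lambda)=(\sigma_1,\tau)+\lambda\nu$, and define
$$
\begin{aligned}
\mathcal W&=\{z\in\mathbb R_+^2:\ z\preceq z(\lambda)\text{ for some }\lambda\ge1\}\\
&=\{z\in\mathbb R_+^2:\ z_2-\tau\ge\nu_2,\ \ \nu_2(z_1-\sigma_1)\le\nu_1(z_2-\tau)\}.
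\end{aligned}
$$
This set is closed and convex, it contains $z^-$, and $z_1<z_2$ on it.

Let $h_1(\lambda)=h(z_1(\lambda),z_2(\lambda))$ and $h_2(\lambda)=h(z_2(\lambda),z_1(\lambda))$, so that $a_-^2h_i(1)=\nu_i$. Up to positive constant factors, $h_1/h_2$ and $h_2$ are respectively
$$\frac{(\lambda+\sigma_1/\nu_1)\,(\lambda+(1+\sigma_1)/\nu_1)}{(\lambda+\beta_1)(\lambda+\beta_2)}\qquad\text{and}\qquad\frac{(\lambda+\beta_1)(\lambda+\beta_2)}{(\lambda+\beta_3)^2},$$
where
$$\beta_1=\frac{\tau}{\nu_2},\qquad\beta_2=\frac{1+\tau}{\nu_2},\qquad\beta_3=\frac{1+\sigma_1+\tau}{\nu_1+\nu_2}.$$
The first function decreases, because $\sigma_1/\nu_1>\beta_1$ and $(1+\sigma_1)/\nu_1>\beta_2$. The second increases, because $\beta_1+\beta_2<2\beta_3$ gives
$$\frac1{\lambda+\beta_1}+\frac1{\lambda+\beta_2}\ge\frac4{2\lambda+\beta_1+\beta_2}>\frac2{\lambda+\beta_3}.$$

For $a\ge a_-$ and $\lambda\ge1$, we obtain $a^2h_2\ge\nu_2$ and $\nu_2h_1\le\nu_1h_2$. This says that $F_a(z(\lambda))\in\mathcal W$, so $F_a(\mathcal W)\subset\mathcal W$ by monotonicity. Since $\mathcal W$ is closed and convex, all iterates $\Phi_\varepsilon^nz^-$ and their limit $Z^-$ take values in $\mathcal W$.

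Thus $a_-\in A$ implies $Z_1^-<Z_2^-$ for every $\varepsilon\ge0$. Taking $\varepsilon=0$, $a_-=a_*$ and $a_+$ arbitrary shows that $A=[a_*,\infty)$. Both statements follow. ∎

## IV. CHARACTERIZING THE UNIQUENESS OF THE NASH EQUILIBRIUM

### A. Main result

**Theorem 1.** *Consider the game (1) under Assumptions 1 and 2. If agent 1 is dominant and $a_*$ is the threshold of Lemma 3, the following statements hold.*

1. *For every $\varepsilon>0$, exactly one Nash equilibrium $k^\varepsilon$ is led by agent 1. As $\varepsilon\to0$, it converges uniformly on $I$ to $k^0$, where $k^0(a)$ is the only equilibrium of the frozen game at $a$ that is led by agent 1.*
2. *If $a_-<a_*$, there is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, the game has no Nash equilibrium other than $k^\varepsilon$. For these $\varepsilon$, the Riccati iterates $T_\varepsilon^nP$ converge uniformly to $P^\varepsilon$ from every terminal cost $P\in\mathcal P$.*
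3. *If $N=2$ and $a_-\ge a_*$, there are at least two Nash equilibria for every $\varepsilon>0$.*
4. *If $N=2$, then $k^0(a)$ has a smaller closed-loop coefficient and a larger normalized total cost than any other equilibrium of the frozen game at $a$.*

*Without a dominant agent, uniqueness can fail whatever the value of $a_-$:*

5. *If $N=2$, $\sigma_1=\sigma_2=\sigma$ and $a_+>\sqrt\sigma+\sqrt{1+\sigma}$, there are at least two Nash equilibria for all sufficiently small $\varepsilon>0$.*

Before the proof, we relate the theorem to earlier results. For two agents with different weights, $a_-<a_*$ holds exactly when the frozen game has a unique equilibrium at some point of $I$. By the main theorem of [1], it suffices that the discriminant of their quintic be negative at a single point. For any $N$ with a dominant agent, Lemma 3 shows that $a_-\le\sqrt{\sigma_1}+\sqrt{1+\sigma_1}$ suffices.

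Statement 2) places no upper bound on $a_+$, although $\varepsilon_0$ depends on it. The frozen game may therefore have several equilibria on almost all of $I$. For a constant plant, every equilibrium is produced by some terminal cost [7]. Under the hypotheses of statement 2), the terminal cost has no effect on the limit.

### B. Proof of Theorem 1

We need two more lemmas.

**a) Local comparison.** Over a fixed number of steps, slow drift is a small perturbation.

**Lemma 4.** *Fix an integer $n\ge0$ and numbers $r,\eta>0$. For all sufficiently small $\varepsilon$, the following holds for every fixed point $Z$ of $\Phi_\varepsilon$, every $a\in I$ and every $z\in B$:*
$$Z\succeq z\ \text{ on }\ I\cap[a-r,a+r]\quad\Longrightarrow\quad Z(a)\succeq F_a^n(z)-\eta e .$$

*Proof.* The case $n=0$ is immediate. Assume the lemma for $n$, and put $\eta'=\eta/(3a_+^2)$. Choose $s\in(0,r/2]$ such that $|F_b^n(z)-F_a^n(z)|\le\eta'$ for all $z\in B$ and all $a,b\in I$ with $|a-b|\le s$.

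The induction hypothesis with parameters $(r/2,\eta')$ gives
$$Z(b)\succeq F_a^n(z)-2\eta'e\qquad\text{for }b\in I,\ |b-a|\le s .$$
The box $B$ has diameter $a_+^2$. Hence $\bar Z(a)\succeq F_a^n(z)-3\eta'e$ as soon as $a_+^2\Pr(\varepsilon|\xi|>s)\le\eta'$. By (9),
$$Z(a)=F_a(\bar Z(a))\succeq F_a^{n+1}(z)-\eta e .\qquad∎$$

**b) Propagation of the lead.** The main step compares the cost of agent 1 at one value of the coefficient with the cost of agent 2 at a nearby value. The two values are moved by opposite random steps, and their midpoint is swept across $I$. This adapts the method of moving planes [14] and reflection coupling [15]. The underlying picture, in which a favored state invades from a small seed, is familiar from bistable fronts [16] and spatially coupled codes [17].

**Lemma 5.** *If $\delta>0$ and $a_-<a_*$, then $Z_1^->Z_2^-$ on $I$ for all sufficiently small $\varepsilon>0$.*

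*Proof.* Write $Z=Z^-$ and $\eta=\delta/6$. Let $\zeta(a)$ be the fixed point of $F_a$ with $\zeta_1\ge\zeta_2$. By Lemma 2, $\zeta$ is continuous and $\zeta_1-\zeta_2\ge\delta$.

**Choice of constants.** The increasing sequence $F_{a_-}^n(z^-)$ converges to a fixed point of $F_{a_-}$. Since $a_-<a_*$, this fixed point is $\zeta(a_-)$. Using also Lemma 2, choose $n$ such that $|F_{a_-}^n(z^-)-\zeta(a_-)|<\eta$ and
$$|F_a^n(z)-\zeta(a)|\le\eta\qquad\text{for all }a\in I\text{ and }z\in B\text{ with }z_1\ge z_2. \tag{10}$$
Next, choose $\rho>0$ such that, for $a,b\in I$:

- $|a^2-b^2|\le\eta$ and $|\zeta(a)-\zeta(b)|\le\eta$ whenever $|a-b|\le2\rho$;
- $|F_a^n(z^-)-\zeta(a_-)|\le\eta$ whenever $a\le a_-+2\rho$.

Finally, let $\varepsilon>0$ be so small that Lemma 4 holds with $(n,\rho/4,\eta)$ and
$$a_+^4\Pr(\varepsilon|\xi|>\rho/2)\le\eta . \tag{11}$$

**Two preliminary bounds.** Since $Z\succeq z^-$ everywhere, Lemma 4 gives
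$$Z(a)\succeq F_a^n(z^-)-\eta e\qquad\text{for all }a\in I. \tag{12}$$
In particular, $Z\succeq\zeta(a_-)-2\eta e$ on $I\cap[a_-,a_-+2\rho]$. Hence
$$Z_1(a)-Z_2(b)\ge\delta-4\eta>0\qquad\text{if }a,b\le a_-+2\rho. \tag{13}$$

Let $z^\dagger=(z_2,z_1)$. We have $F_a(z^\dagger)=F_a(z)^\dagger+\delta e$ and $z^-=(z^+)^\dagger+\delta e$. By induction and monotonicity, $F_a^n(z^-)\succeq F_a^n(z^+)^\dagger+\delta e$. Combining this with (10) and (12), we get
$$Z(a)\succeq\zeta(a)^\dagger+(\delta-2\eta)e\qquad\text{for all }a\in I. \tag{14}$$

**The sweep.** It suffices to prove that the set
$$\mathcal B=\{(a,b)\in I^2:\ |a-b|\le2\rho,\ \ Z_1(a)\le Z_2(b)\}$$
is empty. Suppose that it is not. Since $Z$ is continuous, $\mathcal B$ is compact. Choose $(a,b)\in\mathcal B$ with the smallest midpoint $m=(a+b)/2$. Then, for $a',b'\in I$,
$$Z_1(a')>Z_2(b')\qquad\text{if }|a'-b'|\le2\rho\text{ and }a'+b'<2m. \tag{15}$$

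*Case 1: $|a-b|\ge\rho$.* Let $\ell=\min(a,b)$ and $\ell'=\max(a,b)$. The interval $U=I\cap[\ell-\rho/4,\ell+\rho/4]$ lies strictly to the left of $m$. By (15), the point
$$z=\Big(\min_UZ_1,\ \max_UZ_2\Big)\in B$$
satisfies $z_1>z_2$. Since $Z\succeq z$ on $U$, Lemma 4 and (10) give
$$Z(\ell)\succeq\zeta(\ell)-2\eta e .$$
By (14) and the choice of $\rho$,
$$Z(\ell')\succeq\zeta(\ell)^\dagger+(\delta-3\eta)e .$$
Therefore both $Z_1(\ell)-Z_2(\ell')$ and $Z_1(\ell')-Z_2(\ell)$ are at least $\delta-5\eta>0$. This contradicts $(a,b)\in\mathcal B$.

*Case 2: $|a-b|<\rho$.* By (13), $\max(a,b)>a_-+2\rho$, so both points exceed $a_-+\rho$. Using the same $\xi$ twice, set
$$a'=\Pi(a+\varepsilon\xi),\qquad b'=\Pi(b-\varepsilon\xi).$$
Then $\mathbb EZ(a')=\bar Z(a)$. By the symmetry of $\xi$, also $\mathbb EZ(b')=\bar Z(b)$.

On the event $\varepsilon|\xi|\le\rho/2$, the projection can act only at the upper endpoint. Hence
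$$a',b'>a_-,\qquad a'+b'\le2m,\qquad |a'-b'|\le2\rho .$$
Shift both points slightly to the left, apply (15) in both orders, and use continuity. This gives $Z_1(a')\ge Z_2(b')$ and $Z_1(b')\ge Z_2(a')$ on the event.

Off the event, both differences are at least $-a_+^2$. Taking expectations and using (11),
$$\bar Z_1(a)\ge\bar Z_2(b)-\eta/a_+^2,\qquad \bar Z_2(a)\le\bar Z_1(b)+\eta/a_+^2 .$$
By (9) and $0\le h<1$,
$$
\begin{aligned}
Z_1(a)-Z_2(b)&=\delta+a^2h\big(\bar Z_1(a),\bar Z_2(a)\big)-b^2h\big(\bar Z_2(b),\bar Z_1(b)\big)\\
&\ge\delta-\eta-|a^2-b^2|\ \ge\ \delta-2\eta\ >\ 0 .
\end{aligned}
$$
This again contradicts $(a,b)\in\mathcal B$. ∎

**c) Proof of Theorem 1.**

*Proof of statement 1).* By (4), the equilibrium associated with a fixed point $P$ is led by agent 1 if and only if $D(\bar P)\ge0$ on $I$. This is equivalent to $D(P)\ge0$ on $I$, by (7) in one direction and by averaging in the other. The claim follows from Lemma 2 and formula (4).

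*Proof of statement 2).* Let $\varepsilon$ be as in Lemma 5. The iterates $\Phi_\varepsilon^nz^-$ converge uniformly to the continuous function $Z^-$. Hence $D(\Phi_\varepsilon^{n_0}z^-)>0$ on $I$ for some $n_0$.

Take any $P\in\mathcal P$. Let $W_n$ be the pair formed by the first coordinate of $T_\varepsilon^nP$ and the sum of its other coordinates. By (6), $W_{n+1}\succeq\Phi_\varepsilon W_n$. Thus $W_1\succeq z^-$ and, by induction,
$$W_{n+1}\succeq\Phi_\varepsilon^nz^- .$$
It follows that $D(T_\varepsilon^{n_0+1}P)>0$ on $I$. By Lemma 2, $T_\varepsilon^nP\to P^\varepsilon$ uniformly. In particular, $P^\varepsilon$ is the only fixed point in $\mathcal P$, and Lemma 1 gives uniqueness.

*Proof of statement 3).* By Lemma 3, the fixed point $Z^-$ satisfies $D(Z^-)<0$. It therefore differs from $P^\varepsilon$.

*Proof of statement 4).* Let $p$ be a fixed point of $R_a$. Its closed-loop coefficient is $c=a/(1+S(p))>0$, and its total cost is $(a/c-1)x_0^2$. Equality in (7) gives
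$$(1-ac)D(p)=\delta>0 .$$
So $c<1/a$ at $k^0(a)$, whereas $c>1/a$ at every other equilibrium.

*Proof of statement 5).* The game is symmetric, so $Z^+$ and $(Z^+)^\dagger$ are both fixed points. We assume that they coincide and derive a contradiction for small $\varepsilon$.

Under this assumption, $Y=1+S(Z^+)$ satisfies $Y=1+2\sigma+\frac{a^2}2(1-\bar Y^{-2})$. Its maximum $y\ge1$ therefore satisfies
$$y\le1+2\sigma+\tfrac12a_+^2(1-y^{-2}). \tag{16}$$
If $y\ge a_+^2$, then (16) gives $\sqrt y-1/\sqrt y\le2\sqrt\sigma$. This would imply $a_+\le\sqrt\sigma+\sqrt{1+\sigma}$, which is excluded. Hence the solutions $y\ge1$ of (16) form a compact subset of $[1,a_+^2)$ that does not depend on $\varepsilon$. We can thus fix $\lambda>1$ and $U=[a_+-2r,a_+]\subset I$ with $r>0$, both independent of $\varepsilon$, such that $a^2/\bar Y(a)>\lambda$ on $U$.

Let $D_n=D(\Phi_\varepsilon^nz^+)$. These functions are continuous, and they are positive by equality in (7). Since $\Phi_\varepsilon^nz^+\to Z^+$ uniformly, we have $D_n\to0$, and there is $n_1$ such that
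$$D_{n+1}\ge\lambda\bar D_n\quad\text{on }U\qquad\text{for all }n\ge n_1. \tag{17}$$

Let $\omega=\pi/(2r)$. Define $\psi(a)=\cos\big(\omega(a-a_++r)\big)$ on $U$ and $\psi=0$ elsewhere. For $a\in U$ and $\varepsilon|\xi|\le r$,
$$\psi\big(\Pi(a+\varepsilon\xi)\big)\ge\cos\big(\omega(a+\varepsilon\xi-a_++r)\big),$$
because the right side is nonpositive when $a+\varepsilon\xi\notin U$. By the symmetry of $\xi$,
$$\bar\psi\ge\psi\cdot\mathbb E\big[\cos(\omega\varepsilon\xi)\,\mathbf 1_{\{\varepsilon|\xi|\le r\}}\big].$$
The expectation tends to 1 as $\varepsilon\to0$, so $\lambda\bar\psi\ge\psi$ for small $\varepsilon$. By (17) and induction, $D_n\ge(\min_ID_{n_1})\,\psi$ for all $n\ge n_1$. This contradicts $D_n\to0$. ∎

**Remark 1.** Statements 1) and 2) remain true if a term $\varepsilon^2f(a_t)$, with $f$ continuous, is added inside the projection in (1). This covers Euler schemes of slow diffusions that revert to a nominal value. The averages (2) stay continuous. Since translation is continuous in $L^1$, they change by $o(1)$, uniformly over functions with a given bound. The proofs of Lemmas 2, 4 and 5 absorb such an error.

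**Remark 2.** The symmetry in Assumption 1 cannot simply be dropped. If $\xi>0$, then $a_+$ is absorbing. The values $Z^\pm(a_+)$ are then the greatest and least fixed points of $F_{a_+}$, and they differ whenever $a_+\ge a_*$.

## V. NUMERICAL EXAMPLES

We use the square-root description of the frozen equilibria (cf. [4], [5]). If $c$ is the closed-loop coefficient and $s=(1/c-c)/2$, the frozen equations read $k_i^2-2sk_i+\sigma_i=0$. The equilibria are therefore the solutions of
$$k_i=s\pm\sqrt{s^2-\sigma_i},\qquad a=\sqrt{s^2+1}-s+\sum_ik_i,\qquad s\ge\sqrt{\sigma_1}. \tag{18}$$

Take $N=2$ and $(\sigma_1,\sigma_2)=(1,1/2)$. These are the weights of the example in [1] with $r_2=1$ and the agents relabeled, and of the scalar example in [7]. Solving (18) gives $a_*\approx2.96$. At $a=5$, the three frozen equilibria have the following rounded values.

| Equilibrium | $k_1$ | $k_2$ | $c$ | $(J_1+J_2)/x_0^2$ |
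|---|---|---|---|---|
| Agent 1 does most of the work | 4.700 | 0.104 | 0.196 | 24.5 |
| Agent 2 does most of the work | 0.224 | 4.571 | 0.205 | 23.4 |
| The work is shared | 2.208 | 2.458 | 0.334 | 14.0 |

If $I=[2,6]$, the drifting game has one equilibrium for small $\varepsilon$, and its gains at $a=5$ tend to the first row. The two cheaper rows are not limits of equilibria of this drifting game. If $I=[3,6]$, there are at least two equilibria for every $\varepsilon$. Yet, started from $a_0=5$, the two walks agree over any fixed horizon with probability tending to one.

For general $N$, each sign pattern in (18) with at least one plus sign makes $a$ a continuous function of $s$ that tends to infinity. So the frozen game has at least $2^N-1$ equilibria for large $a$, whatever the weights. For instance, take $\sigma_1=N$, $\sigma_2=\dots=\sigma_N=1$ and $I=[1,a_+]$ with $a_+$ large. The frozen game has at least $2^N-1$ equilibria near $a_+$, while the drifting game has exactly one for small $\varepsilon$.

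## VI. CONCLUSION

We studied scalar LQ games with scheduled linear feedback, in which the state coefficient follows a slow symmetric random walk with a step density on a compact interval of positive values. For two agents with different normalized weights, the equilibrium is unique for small steps exactly when the frozen game has a unique equilibrium somewhere in the interval. The surviving equilibrium assigns the larger gain to the agent with the larger weight, even though every other frozen equilibrium has a lower normalized total cost.

For three or more agents, we proved only a sufficient condition, and it requires a dominant agent. We did not estimate the critical step size $\varepsilon_0$, and we did not treat nonlinear policies or vector states.
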